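# THE SHARP CONSTANT IN THE CONVERGENCE CONDITION FOR NOOR'S GENERAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We study the auxiliary minimization algorithm proposed by Noor for general variational inequalities. Let $T$ be $\alpha$-strongly monotone and $\beta$-Lipschitz, let $g-I$ be $k$-Lipschitz with $k<1$, and let the auxiliary functional be strongly convex with Lipschitz derivative and condition number $\chi$. The inequality has a unique solution when $\alpha>k\beta$. We prove that, for small steps, every sequence of local minimizers of the auxiliary problems converges linearly when $\alpha>\sqrt{1+\chi}\,k\beta$. Whenever the constants violate this condition, there is a problem with a divergent sequence of local minimizers. Examples with small $k$ show that the factor $\sqrt{1+\chi}$ cannot be lowered even with global minimizers and adaptive steps. In dimension at least six, no $C^2$ functional of this kind, fixed in advance, gives a factor below $\sqrt2$.

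**Key words:** General variational inequalities, Auxiliary problem principle, Sharp constants, Divergence, Complementarity problems.

**AMS (MOS) subject classifications:** 49J40, 47J20, 65K15, 90C33.

## 1. INTRODUCTION

The auxiliary problem principle replaces a variational inequality by a sequence of minimization problems. Much of its appeal lies in the freedom to choose the auxiliary functional $E$. For a classical variational inequality with a strongly monotone Lipschitz operator, Cohen [3] showed that any differentiable strongly convex $E$ gives a convergent method if the step is small. Noor [11] proposed an extension to general variational inequalities, which contain a second operator $g$. One step of it minimizes
$$E(w)+\rho\langle Tu,g(w)\rangle-\langle E'(u),w\rangle .$$

The existence proof in [11] rests on a contraction estimate for an auxiliary variational inequality. The estimate requires $\alpha>k\beta$, where $\alpha,\beta$ are the monotonicity and Lipschitz constants of $T$ and $k$ is a Lipschitz constant of $g-I$. Remark 3.2 of [11] identifies the auxiliary inequality with the minimization problem for $E=\frac12\|\cdot\|^2$, which would make the algorithm converge under the same condition. For other $E$ no convergence theorem is given there. The survey [12, Section 6] describes later versions of the principle, and records an equivalence with minimization only for special $g$.

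Related questions arise for problems with hidden convexity or monotonicity. D'Orazio et al. [5] measure the length of a step in the variable $g(w)$. They prove linear convergence of an inexact method when the solution lies in the relative interior of the constraint set, and they show that errors which add rotation can cause divergence. When the step is measured in $w$, as it is here, Ghai, Lu and Hazan [6] and Barakat et al. [1] obtain regret bounds under a Hessian compatibility condition on the reparametrization. Without that condition, an adversary who varies the losses can force linear regret [1]. The variable metric theory of Combettes and Vũ [4] imposes a summability condition on the changes of the metric, which is not available in our setting.

In this paper we determine how far the convergence guarantee for Noor's algorithm can be taken. Let $E$ be strongly convex with Lipschitz derivative and condition number $\chi$. We show that
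$$\alpha>\sqrt{1+\chi}\;k\beta \tag{1.1}$$
is necessary and sufficient for the convergence, with small steps, of all sequences of local minimizers in all problems with these constants. Sufficiency needs no differentiability of $g$ and no assumption on the position of the solution. If only global minimizers are allowed, $\sqrt{1+\chi}$ is still the best factor independent of $k$, although we do not determine the threshold at each fixed $k$ in that case. In particular, for $E=\frac12\|\cdot\|^2$ in dimension at least four, the best factor is $\sqrt2$ and not $1$. In contrast with the classical case, small steps do not compensate for an ill-conditioned $E$.

The convergence proof sums quadratic inequalities along the whole sequence. This idea comes from the theory of integral quadratic constraints of Megretski and Rantzer [9], applied to algorithms by Lessard, Recht and Packard [7]. Its connection with the Popov criterion and Bregman distances is developed by Li et al. [8]. We use no theorem from that theory.

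Section 2 contains the formulation and some elementary facts. Convergence is proved in Section 3 and sharpness in Section 4. In Section 5 we give a complementarity problem with $T=I$ which satisfies the condition of [11] in its original form, and for which the algorithm with $E=\frac12\|\cdot\|^2$ and global minimizers diverges for every constant step.

## 2. VARIATIONAL INEQUALITY FORMULATION

Let $H$ be a real Hilbert space and $K\subset H$ a nonempty closed convex set. For $T,g:H\to H$, a point $u$ is called *feasible* if $g(u)\in K$. The general variational inequality asks for a feasible $\bar u$ such that
$$\langle T\bar u,g(v)-g(\bar u)\rangle\ge0\quad\text{for all feasible }v. \tag{2.1}$$

**Definition 2.1:** Let $0<\alpha\le\beta$ and $0\le k<1$. Problem (2.1) is of **class** $(\alpha,\beta,k)$ if, for all $u,v\in H$,

- (a) $\langle Tu-Tv,u-v\rangle\ge\alpha\|u-v\|^2$ and $\|Tu-Tv\|\le\beta\|u-v\|$;
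- (b) $\|g(u)-g(v)-(u-v)\|\le k\|u-v\|$.

If $g$ is $\delta$-strongly monotone and $\sigma$-Lipschitz, the inequality in (b) holds with $k=\sqrt{1-2\delta+\sigma^2}$. This is how $\delta$ and $\sigma$ enter the estimates in [11]. We allow any $k$ for which (b) holds.

Throughout, $E:H\to\mathbb R$ is $\mu$-strongly convex, $E'$ is $L$-Lipschitz, and $\chi=L/\mu$. For $u\in H$ and $\rho>0$, put
$$F_{u,\rho}(w)=E(w)+\rho\langle Tu,g(w)\rangle-\langle E'(u),w\rangle. \tag{2.2}$$

**General Algorithm 2.1** [11]: Choose a feasible $u_0$. Given $u_n$ and a step $\rho_n>0$, let $u_{n+1}$ minimize $F_{u_n,\rho_n}$ over the feasible set.

The constraint in this minimization is printed as $w\in K$ in [11]. We read it as $g(w)\in K$, as in problem (2.1) and the auxiliary inequality of that paper.

We call $(u_n)$ a *run* if each $u_{n+1}$ is a local minimizer, and an *exact run* if each is a global minimizer. Since (2.2) is coercive, exact runs exist from every feasible point if $g$ is weakly sequentially continuous, or if the feasible set lies in a finite-dimensional subspace. The latter holds in all our examples.

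We write $\angle(a,b)$ for the angle between nonzero vectors, and use the triangle inequality for angles freely. Put $\kappa=1-k^2$.

**Lemma 2.1:** *For vectors $a,b$ in a real Hilbert space and $0\le k<1$,*
$$\|a-b\|\le k\|b\|\iff\|\kappa b-a\|\le k\|a\|. \tag{2.3}$$
*If these hold, then either $a=b=0$, or both are nonzero and $\angle(a,b)\le\arcsin k$. The maps $g$ satisfying (b) are precisely the inverses of the maps $h:H\to H$ for which $\kappa h-I$ is $k$-Lipschitz.*

**Proof:** Expansion gives
$$\kappa\big(\|a-b\|^2-k^2\|b\|^2\big)=\|\kappa b-a\|^2-k^2\|a\|^2 .$$
Either inequality in (2.3) implies $2\langle a,b\rangle\ge\|a\|^2+\kappa\|b\|^2\ge2\sqrt\kappa\,\|a\|\|b\|$, which gives the second assertion. A map differing from $I$ by a contraction is a bijection. The last assertion therefore follows by applying (2.3) to increments. $\square$

From now on $h=g^{-1}$.

**Lemma 2.2:** *A problem of class $(\alpha,\beta,k)$ with $\alpha>k\beta$ has a unique solution.*

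**Proof:** We have $\langle Tu-Tv,g(u)-g(v)\rangle\ge(\alpha-k\beta)\|u-v\|^2$. Hence $T\circ h$ is strongly monotone and Lipschitz, and $x\mapsto P_K[x-\rho T(h(x))]$ is a contraction for small $\rho>0$, where $P_K$ is the projection onto $K$. Its fixed points are the points $g(\bar u)$ with $\bar u$ a solution of (2.1). $\square$

For $\omega\ge1$, define $\varphi_\omega\in[0,\pi/2)$ by $\sin\varphi_\omega=(\omega-1)/(\omega+1)$. Then
$$\cos\varphi_\omega=\frac{2\sqrt\omega}{\omega+1},\qquad 1+\sin\varphi_\omega=\sqrt\omega\,\cos\varphi_\omega. \tag{2.4}$$

The Baillon–Haddad theorem (see [2]) states that a convex function with $\ell$-Lipschitz derivative, $\ell>0$, has a $1/\ell$-cocoercive derivative. Applied to $E-\frac\mu2\|\cdot\|^2$, it gives the standard inequality
$$(\mu+L)\langle r,p\rangle\ge\|r\|^2+\mu L\|p\|^2 \tag{2.5}$$
for $p=u-w$ and $r=E'(u)-E'(w)$. Any two vectors satisfying (2.5) also satisfy
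$$\mu\|p\|\le\|r\|\le L\|p\|,\qquad\langle r,p\rangle\ge\cos\varphi_\chi\,\|r\|\|p\|. \tag{2.6}$$

## 3. CONVERGENCE THEORY

In this section the problem is of class $(\alpha,\beta,k)$, and we write $\varphi=\varphi_\chi$ and $k_*=k\sqrt{1+\chi}$. We begin with an optimality condition which does not involve a derivative of $g$.

**Lemma 3.1:** *Let $w$ be a local minimizer of $F_{u,\rho}$ on the feasible set, and let $r=E'(u)-E'(w)$. Then there is $v\in H$ such that*
$$\|r-v\|\le k\|v\|,\qquad\langle\rho Tu-v,y-g(w)\rangle\ge0\quad\text{for all }y\in K. \tag{3.1}$$

**Proof:** Let $x=g(w)$ and $y\in K$. For $0<s\le1$, the point $w_s=h(x+s(y-x))$ is feasible. By Lemma 2.1,
$$\|\kappa(w_s-w)-s(y-x)\|\le ks\|y-x\|.$$
For small $s$ we therefore have
$$
\begin{aligned}
0\le F_{u,\rho}(w_s)-F_{u,\rho}(w)&=-\langle r,w_s-w\rangle+s\rho\langle Tu,y-x\rangle+O(s^2)\\
&\le\frac s\kappa\Big(\langle\kappa\rho Tu-r,y-x\rangle+k\|r\|\|y-x\|\Big)+O(s^2).
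\end{aligned}
$$
Thus the continuous convex function of $y$ in parentheses attains its minimum over $K$ at $x$. By the subdifferential sum rule, there is $d$ with $\|d\|\le k\|r\|$ and $\langle\kappa\rho Tu-r+d,y-x\rangle\ge0$ on $K$. Take $v=(r-d)/\kappa$ and apply (2.3). $\square$

Assume now (1.1). Then $k_*<1$, which is equivalent to $1-2k^2>\sin\varphi$ and hence to $\varphi+2\arcsin k<\pi/2$. Define the positive numbers
$$c_0=\cos(\varphi+2\arcsin k),\qquad\rho_*=\frac{\mu c_0(\alpha-k_*\beta)}{(1+k)\beta^2}. \tag{3.2}$$

Let $\Phi(a,b)=k^2\|a\|^2-\|b-a\|^2$. Consider the following system for a number $J\ge0$ and seven vectors $U,X,P,Q,R,S,V$ in a real Hilbert space:
$$\|X-U\|\le k\|U\|,\qquad\|Q-P\|\le k\|P\|,\qquad\|R-V\|\le k\|V\|, \tag{3.3}$$
$$(\mu+L)\langle R,P\rangle\ge\|R\|^2+\mu L\|P\|^2, \tag{3.4}$$
$$\langle S,U+P\rangle\ge\alpha\|U+P\|^2,\qquad\|S\|\le\beta\|U+P\|, \tag{3.5}$$
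$$\langle V-\rho S,X\rangle\ge0,\qquad\langle V-\rho S,Q\rangle\le J, \tag{3.6}$$
$$\langle R,U\rangle\le J,\qquad\Phi(U+P,X+Q)-\Phi(U,X)\le J. \tag{3.7}$$
These vectors will represent whole segments of a run. The constant $\sqrt{1+\chi}$ comes from the next lemma.

**Lemma 3.2:** *If (1.1) holds, $0<\rho<\rho_*$ and $J=0$, then (3.3)–(3.7) has only the zero solution.*

**Proof:** If $P=0$, then $Q=R=V=0$ by (3.3) and (3.4). By (3.6), $0\ge\langle S,X\rangle\ge(\alpha-k\beta)\|U\|^2$, so the other vectors vanish as well.

Suppose that $P\ne0$. By Lemma 2.1 and (2.6), the vectors $Q,R,V$ are nonzero, and
$$\angle(V,Q)\le\varphi+2\arcsin k,\qquad\|V\|\ge\frac{\mu\|P\|}{1+k}.$$
From (3.6) we get $c_0\|V\|\|Q\|\le\langle V,Q\rangle\le\rho\|S\|\|Q\|$. Consequently
$$\|P\|\le\tau\|U+P\|,\qquad\tau=\frac{(1+k)\rho\beta}{\mu c_0}<\frac\alpha\beta-k_* .$$
In particular $U+P$, $U$ and $S$ are nonzero. Since $\arcsin$ is superadditive on $[0,1]$, (3.5) gives
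$$\angle(S,U)\le\arccos\frac\alpha\beta+\arcsin\tau<\frac\pi2-\arcsin k_* . \tag{3.8}$$
It follows that $\langle S,X\rangle>0$, and so $\langle V,X\rangle>0$ by (3.6). Put
$$\lambda=\frac{\langle V,X\rangle}{\langle V,Q\rangle}>0,\qquad W=U-\lambda P,\qquad Z=X-\lambda Q.$$
The choice of $\lambda$ and (3.6) give
$$\langle V,Z\rangle=0,\qquad\langle S,Z\rangle\le0. \tag{3.9}$$
We shall show that $Z\neq0$ and $\angle(Z,U)\le\arcsin k_*$. This contradicts (3.8) and (3.9).

Since $\Phi$ is a quadratic form, (3.3) and (3.7) imply
$$\Phi(W,Z)=(1+\lambda)\Phi(U,X)-\lambda\Phi(U+P,X+Q)+\lambda(1+\lambda)\Phi(P,Q)\ge0.$$
Also $W\ne0$, because $\langle R,W\rangle\le-\lambda\langle R,P\rangle<0$. By Lemma 2.1, $Z\ne0$ and $\|Z-\kappa W\|\le k\|Z\|$.

Project $Z$ onto the closed convex cone generated by $U$ and $-P$, which contains $\kappa W$. We obtain
$$Z=aU-sP+Y,\qquad a,s\ge0,\qquad\|Y\|\le k\|Z\|,\qquad s\langle P,Y\rangle=0.$$
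By (2.3) and (3.9),
$$\langle R,Z\rangle=\langle R-\kappa V,Z\rangle\ge-k\|R\|\|Z\|.$$
If $s>0$, then $Y\perp P$, so $\langle R,Y\rangle\le\sin\varphi\,\|R\|\|Y\|$. As $\langle R,U\rangle\le0$, we find
$$s\cos\varphi\,\|R\|\|P\|\le s\langle R,P\rangle=a\langle R,U\rangle+\langle R,Y\rangle-\langle R,Z\rangle\le k(1+\sin\varphi)\|R\|\|Z\|.$$
By (2.4), $s\|P\|\le k\sqrt\chi\,\|Z\|$, and this is also true if $s=0$. Therefore
$$\|Z-aU\|^2=s^2\|P\|^2+\|Y\|^2\le k^2(\chi+1)\|Z\|^2=k_*^2\|Z\|^2 .$$
Since $k_*<1$, we conclude that $a>0$ and $\angle(Z,U)\le\arcsin k_*$, as required. $\square$

**Lemma 3.3:** *If (1.1) holds and $0<\rho<\rho_*$, there is $C=C(\alpha,\beta,k,\mu,L,\rho)$ such that, in every solution of (3.3)–(3.7), the squared norms of the seven vectors have sum at most $CJ$.*

**Proof:** We may assume that the vectors lie in $\mathbb R^7$. The system is preserved when the vectors are multiplied by $t>0$ and $J$ by $t^2$. If the assertion failed, there would be solutions with sum of squared norms equal to $1$ and $J\to0$. The limit of a convergent subsequence would contradict Lemma 3.2. $\square$

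**Theorem 3.1:** *Let the problem be of class $(\alpha,\beta,k)$ with $\alpha>\sqrt{1+\chi}\,k\beta$, and let $0<\rho<\rho_*$. There are $C>0$ and $\theta\in(0,1)$, depending only on $\alpha,\beta,k,\mu,L,\rho$, such that every run with constant step $\rho$ satisfies*
$$\|u_n-\bar u\|^2\le C\theta^n\Big(\|u_0-\bar u\|^2+\langle T\bar u,g(u_0)-g(\bar u)\rangle\Big).$$

**Proof:** The solution $\bar u$ exists by Lemma 2.2. Put $x_n=g(u_n)$, $\bar x=g(\bar u)$, and
$$\gamma_n=\langle T\bar u,x_n-\bar x\rangle\ge0,\qquad J_n=\|u_n-\bar u\|^2+\gamma_n .$$
Let $V_n$ be the vector given by Lemma 3.1 for the step from $u_n$ to $u_{n+1}$. Set
$$U_n=u_{n+1}-\bar u,\qquad X_n=x_{n+1}-\bar x,\qquad P_n=u_n-u_{n+1},\qquad Q_n=x_n-x_{n+1},$$
$$R_n=E'(u_n)-E'(u_{n+1}),\qquad S_n=Tu_n-T\bar u .$$
Fix $m<N$ and regard the terms with $m\le n<N$ as seven vectors in $H^{N-m}$. We check that they satisfy (3.3)–(3.7) with $J=(1+L+\rho)J_m$.

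Conditions (3.3)–(3.5) hold term by term, and hence for the vectors. Taking $y=\bar x$ and then $y=x_n$ in (3.1), and summing over $n$, we obtain
$$\langle V-\rho S,X\rangle\ge\rho\sum_{n=m+1}^N\gamma_n,\qquad\langle V-\rho S,Q\rangle\le\rho(\gamma_m-\gamma_N). \tag{3.10}$$
This proves (3.6).

Let $D(a,b)=E(a)-E(b)-\langle E'(b),a-b\rangle\ge0$. Then
$$\langle R_n,U_n\rangle=D(\bar u,u_n)-D(\bar u,u_{n+1})-D(u_{n+1},u_n), \tag{3.11}$$
so $\langle R,U\rangle\le\frac L2\|u_m-\bar u\|^2$. Finally,
$$\Phi(U+P,X+Q)-\Phi(U,X)=\Phi(u_m-\bar u,x_m-\bar x)-\Phi(u_N-\bar u,x_N-\bar x)\le k^2\|u_m-\bar u\|^2 .$$
This proves (3.7).

Lemma 3.3 and (3.10) now give
$$\sum_{n=m+1}^NJ_n\le\|U\|^2+\rho^{-1}\langle V-\rho S,X\rangle\le C_1J_m,$$
with $C_1$ depending only on the stated constants. Hence the tails $t_m=\sum_{n\ge m}J_n$ are finite and satisfy $t_{m+1}\le C_1(t_m-t_{m+1})$. With $\theta=C_1/(1+C_1)$, we conclude that $J_n\le t_n\le(1+C_1)\theta^nJ_0$. $\square$

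**Remark 3.1:** For $g=I$ we may take $k=0$. Then (1.1) places no restriction on $\chi$, in agreement with [3].

**Remark 3.2:** If $K=H$, the weaker condition $\alpha>k\beta$ suffices for every $\chi$. In this case $T\bar u=0$ and $V_n=\rho Tu_n$, and (3.11) yields
$$
\begin{aligned}
D(\bar u,u_n)-D(\bar u,u_{n+1})&\ge\langle R_n,u_n-\bar u\rangle-\frac{\|R_n\|^2}{2\mu}\\
&\ge\rho\Big(\alpha-k\beta-\frac{\rho(1+k)^2\beta^2}{2\mu}\Big)\|u_n-\bar u\|^2 .
\end{aligned}
$$
The loss of the factor $\sqrt{1+\chi}$ therefore occurs only in the presence of a constraint.

## 4. SHARPNESS ANALYSIS

We identify $\mathbb R^4$ with $\mathbb C^2$, with standard basis $e_1,e_2$. We write $(a|b)=a_1\bar b_1+a_2\bar b_2$, so that $\langle a,b\rangle=\operatorname{Re}(a|b)$. For $\omega\ge1$ and $\varphi=\varphi_\omega$, put
$$M=\begin{pmatrix}1&-i\tan\varphi\\ i\tan\varphi&1+2\tan^2\varphi\end{pmatrix},\qquad\nu=(i\cos\varphi,\,-\sin\varphi). \tag{4.1}$$
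The eigenvalues of $M$ are $1/(1\pm\sin\varphi)$. Their ratio is $\omega$, and each has real multiplicity at least two. Also $\|\nu\|=1$ and $Me_1=-i\nu/\cos\varphi$.

We first show that the hypothesis of Theorem 3.1 cannot be weakened for any values of the constants.

**Theorem 4.1:** *Let $0<\alpha\le\beta$, $0<k<1$, $0<\mu\le L$ and $\chi=L/\mu$, and suppose that $\alpha\le\sqrt{1+\chi}\,k\beta$. For every $\rho>0$, there are a quadratic $E$ on $\mathbb R^4$ with constants $\mu,L$, a problem of class $(\alpha,\beta,k)$, and a run with constant step $\rho$ such that $\|u_n\|\to\infty$. Here $T$ is linear, $K$ is a plane, $g$ is $C^\infty$, and each $u_{n+1}$ is a strict local minimizer.*

**Proof:** By rescaling $T$ and $\rho$, we may assume $\beta=1$. Use (4.1) with $\omega=\chi$, and let $E(u)=\frac m2\langle Mu,u\rangle$ with $m=\mu(1+\sin\varphi)$. Put
$$k_0=\frac{\alpha}{\sqrt{1+\chi}}\le k,\qquad z=\big(\sqrt{1-\alpha^2}-ik_0\sqrt\chi,\ -k_0\big),\qquad t=\frac{e_1-\sqrt{1-\alpha^2}\,z}{\alpha}.$$
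Direct computation, using (2.4), gives $\|z\|=\|t\|=1$, $\operatorname{Re}t_1=\alpha$, and
$$(t|z)=\frac{ik_0\sqrt\chi}{\alpha},\qquad(\nu|z)=-k_0+i\sqrt{1-\alpha^2}\cos\varphi. \tag{4.2}$$
Take
$$K=\mathbb Cz,\qquad T=\begin{pmatrix}t_1&-\bar t_2\\ t_2&\bar t_1\end{pmatrix}.$$
Then $T$ is unitary and $T+T^*=2\alpha I$, so condition (a) holds.

The complex linear maps $B_0x=k_0(x|z)e_2$ and $B_1x=k_0(x|z)\nu$ have norm $k_0$. For $0\le s\le1$, set
$$p_s=z+sB_0z,\qquad q_s=z+sB_1z,\qquad N(s)=(Tp_s|z),\qquad G(s)=(Mp_s|q_s).$$
The polynomial $G$ is not identically zero, since $G(0)>0$. As $p_1=z_1e_1$ with $z_1\ne0$, (4.2) gives
$$N(1)=\frac{ik_0\sqrt\chi}{\alpha}\,z_1,\qquad G(1)=\sqrt{1-\alpha^2}\,z_1 .$$
As $s\uparrow1$, the quotient $N(s)/G(s)$ therefore tends to a nonzero imaginary number if $\alpha<1$, and to infinity if $\alpha=1$. In either case we can fix $s\in(0,1)$ such that
$$\zeta=1-\frac{\rho\kappa N(s)}{mG(s)}\quad\text{satisfies}\quad|\zeta|>1. \tag{4.3}$$

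Put $x_n=\zeta^nz$ for $n\ge0$. These points are at mutual distances at least $|\zeta|-1$. Choose a smooth $\vartheta:[0,\infty)\to[0,1]$ which equals $1$ near $0$, vanishes beyond $(|\zeta|-1)/3$, and satisfies $|r\vartheta'(r)|\le(1-s)/2$. A slowly varying function of $\log r$ will do. Define $h$ by
$$\kappa h(x)=x+sB_0x+s\sum_{n\ge0}\vartheta(\|x-x_n\|)(B_1-B_0)(x-x_n).$$
The summands have disjoint supports. The derivative of $\kappa h-I$ is a convex combination of $sB_0$ and $sB_1$, plus a term of norm at most $sk_0(1-s)$. Its norm is thus at most $k_0\le k$. By Lemma 2.1 and the inverse function theorem, $g=h^{-1}$ is smooth and satisfies (b).

Let $u_n=h(x_n)=\zeta^np_s/\kappa$. The feasible points near $u_{n+1}$ are
$$h(x_{n+1}+\xi z)=u_{n+1}+\xi q_s/\kappa,\qquad\xi\in\mathbb C\text{ small}.$$
At such a point, $F_{u_n,\rho}$ exceeds $F_{u_n,\rho}(u_{n+1})$ by
$$\frac1{\kappa^2}\operatorname{Re}\Big[\bar\xi\,\zeta^n\big(m(\zeta-1)G(s)+\rho\kappa N(s)\big)\Big]+\frac{m|\xi|^2}{2\kappa^2}\langle Mq_s,q_s\rangle .$$
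The first term vanishes by (4.3), and the second is positive for $\xi\ne0$. Hence $(u_n)$ is a run of strict local minimizers, and $\|u_n\|\to\infty$. $\square$

In this example $g$ depends on the step, and the minimizers need not be global. The next theorem removes both limitations for small $k$, and allows $E$ to be prescribed. We construct circles in $K$, shrinking to $g(\bar u)$, which the sequence $g(u_n)$ can never cross inwards.

**Theorem 4.2:** *Let $E$ be strongly convex with Lipschitz derivative, and of class $C^2$ near $\bar u\in H$. Suppose that the restriction of the form $E''(\bar u)$ to some four-dimensional subspace $H_0$ has eigenvalues $\lambda,\lambda,\omega\lambda,\omega\lambda$, where $\omega\ge1$. Let $1<c<\sqrt{1+\omega}$.*

*For every sufficiently small $k>0$, there is a problem of class $(ck,1,k)$, with $T$ affine, $K$ a plane and unique solution $\bar u$, such that*
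$$\inf_n\|u_n-\bar u\|>0$$
*for every run with $u_0\ne\bar u$ and arbitrary steps $\rho_n>0$. In particular, this holds for exact runs.*

**Proof:**

**Construction:** Translate the variable $u$ so that $\bar u=0$. Multiplying $E$ and all steps by the same positive number does not change the runs. We may therefore identify $H_0$ with $\mathbb C^2$ so that the restricted form is given by $M$ in (4.1). Let $K=\mathbb Ce_1$, which we identify with $\mathbb C$.

Choose $\eta>0$ such that $\ell=1+4\eta$ satisfies $c\ell<\sqrt{1+\omega}$. Take a smooth function of period $1$ and mean zero, with values in $[-\eta,1]$, which equals $1$ near the integers. Let $\psi$ be its primitive with $\psi(0)=0$. Then $\psi$ is periodic and $|\psi|\le\eta$. With $d=\nu-e_2$, define $f:\mathbb C\to\mathbb C^2$ by
$$f(x)=x\big(e_2+\psi(\log|x|)\,d\big),\qquad f(0)=0.$$
For $x\neq0$ and real $s,t$,
$$f'(x)[(s+it)x]=x\big[s(e_2+\psi'd)+ite_2+(s+it)\psi d\big].$$
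Every vector on the segment from $e_2$ to $\nu$ has norm at most $1$ and is orthogonal to $ie_2$ in the real inner product. The vector $e_2+\psi'd$ is within $2\eta$ of this segment, and $\|\psi d\|\le2\eta$. Hence $f$ is $\ell$-Lipschitz.

Put
$$\varepsilon=\frac{k}{\ell(1+k)},\qquad h(x)=x+\varepsilon f(P_Kx)\quad(x\in H).$$
Then $g=h^{-1}$ satisfies (b) with constant $\ell\varepsilon/(1-\ell\varepsilon)=k$. Let $T=I$ on $H_0^\perp$, and on $H_0$ let
$$T=ckI+\sqrt{1-c^2k^2}\begin{pmatrix}ia&-b\\ b&-ia\end{pmatrix},\qquad a=\sqrt{\frac\omega{1+\omega}},\quad b=\frac1{\sqrt{1+\omega}}.$$
The displayed matrix is unitary and skew-Hermitian, so the problem is of class $(ck,1,k)$. The point $0$ solves it, and is the only solution by Lemma 2.2.

In what follows, the constants in $O(\cdot)$ depend only on $\mu,L,\omega,c$ and $\psi$. In particular they are independent of $k$ and of the step.

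By (2.4), $iad_1-bd_2=0$. Hence, for $x\in K$,
$$A(x):=P_KT(h(x))=\big(ia+\varepsilon(c\ell-b)\big)x+O(\varepsilon^2|x|). \tag{4.4}$$
Again by (2.4), the first component of $Mf(x)$ is
$$\Gamma(x)=ix\big(\sqrt\omega\,\psi(\log|x|)-\tan\varphi\big). \tag{4.5}$$

Consider one step of a run, with any $\rho>0$, from $u=h(x)$ to $w=h(y)$. Here $x,y\in K$, and we assume $x\ne0$. Write $\Delta=y-x$.

**A bound on one step:** Let $r$ and $v$ be as in Lemma 3.1. Then $\|r\|$ and $\|v\|$ are $O(|\Delta|)$, and $r-v=O(\varepsilon|\Delta|)$. Since $K$ is a subspace, $P_Kv=\rho A(x)$. For small $k$, (4.4) gives
$$\rho|x|=O(|\Delta|). \tag{4.6}$$
As $u=x+O(\varepsilon|x|)$, it follows that
$$\langle r,u\rangle=\rho\langle A(x),x\rangle+O(\varepsilon|\Delta||x|)=O(\varepsilon|\Delta||x|).$$
On the other hand, adding and subtracting $E'(0)$ gives
$$\langle r,u\rangle\ge\mu\|u\|^2-L\|u\|\|w\|.$$
If $|y|\le|x|$, then $|\Delta|\le2|x|$, and we obtain $L|y|\ge(\mu-O(\varepsilon))|x|$. Thus, for small $k$, every step satisfies
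$$|y|\ge\frac{|x|}{2\chi}. \tag{4.7}$$

**The barriers:** Let $r_0=\exp(-j)$, where $j$ is any integer so large that $E$ is $C^2$ near the ball $\|p\|\le4\chi r_0$ and $\|E''(p)-E''(0)\|\le\varepsilon^2$ on it. We claim that, for $k$ below a bound independent of $j$,
$$|x|\ge r_0\implies|y|\ge r_0. \tag{4.8}$$

Suppose that $|y|<r_0\le|x|$. By (4.7), $y\ne0$ and $|x|\le2\chi r_0$, so $u$ and $w$ lie in the ball above. The derivative of $F_{u,\rho}\circ h$ along $K$ vanishes at $y$. That is,
$$\langle E'(w)-E'(u),\,\xi+\varepsilon f'(y)\xi\rangle+\rho\langle A(x),\xi\rangle=0\quad\text{for all }\xi\in K.$$
The component of $E'(w)-E'(u)$ in $H_0$ is
$$M\big(\Delta+\varepsilon(f(y)-f(x))\big)+O(\varepsilon^2|\Delta|).$$
Denoting the real transpose by $\top$, we obtain
$$\Delta+\varepsilon\big(\Gamma(y)-\Gamma(x)+\Gamma'(y)^\top\Delta\big)+\rho A(x)=O(\varepsilon^2|\Delta|). \tag{4.9}$$
Together with (4.4) and (4.6), this implies
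$$\Delta=-ia\rho x+O(\varepsilon|\Delta|),\qquad|\Delta|=O(\rho|x|). \tag{4.10}$$
Since $|y|<|x|$, we have
$$0<|\Delta|^2<-2\langle\Delta,x\rangle. \tag{4.11}$$
By (4.10), the right side is $O(\varepsilon|\Delta||x|)$. Therefore $|\Delta|=O(\varepsilon|x|)$.

This has two consequences. First, $\log|x|=-j+O(\varepsilon)$, so $\psi'(\log|x|)=1$. Second, since $\|\Gamma''(p)\|=O(1/|p|)$, the derivative of $\Gamma$ on the segment from $x$ to $y$ is $B+O(\varepsilon)$, where $B=\Gamma'(x)$.

With $m=\sqrt\omega\,\psi(\log|x|)-\tan\varphi$, formula (4.5) gives $Bx=i(m+\sqrt\omega)x$ and $B(ix)=-mx$. Hence
$$\langle(B+B^\top)(ix),x\rangle=\sqrt\omega\,|x|^2.$$
Taking the inner product of (4.9) with $x$, and using (4.4) and (4.10), we find
$$
\begin{aligned}
\langle\Delta,x\rangle&=-\varepsilon\langle(B+B^\top)\Delta,x\rangle-\rho\langle A(x),x\rangle+O(\varepsilon^2\rho|x|^2)\\
&=\rho\varepsilon|x|^2\big(a\sqrt\omega+b-c\ell+O(\varepsilon)\big).
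\end{aligned}
$$
Since $a\sqrt\omega+b=\sqrt{1+\omega}>c\ell$, this is positive for small $k$. This contradicts (4.11) and proves (4.8).

Given a run with $u_0\ne0$, choose $j$ so large that also $r_0\le|g(u_0)|$. By (4.8), $|g(u_n)|\ge r_0$ for all $n$. Thus $\|u_n\|\ge r_0/(1+k)$. $\square$

Let $c(E)$ be the infimum of the numbers $c\ge1$ with the following property: for every problem of class $(\alpha,\beta,k)$ with $\alpha>ck\beta$, there is a constant step for which all exact runs converge to the solution.

**Corollary 4.1:** *Let $E$ be $\mu$-strongly convex with $L$-Lipschitz derivative. Then $c(E)\le\sqrt{1+\chi}$. Moreover:*

- *(a) If $\dim H\ge4$ and $E$ is quadratic, with $\mu$ and $L$ eigenvalues of $E''$ of multiplicity at least two, then $c(E)=\sqrt{1+\chi}$. In particular, $c(\frac12\|\cdot\|^2)=\sqrt2$.*
- *(b) If $\dim H\ge6$ and $E$ is $C^2$ near some point, then $c(E)\ge\sqrt2$.*

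**Proof:** The upper bound is Theorem 3.1, and (a) follows from Theorem 4.2.

For (b), restrict the Hessian at the given point to a six-dimensional subspace. Let $\lambda_1\le\dots\le\lambda_6$ be its eigenvalues, with orthonormal eigenvectors $v_1,\dots,v_6$. Choose unit vectors $p\in\operatorname{span}(v_1,v_3)$ and $q\in\operatorname{span}(v_4,v_6)$ at which the form equals $\lambda_2$ and $\lambda_5$, respectively. On the span of $p,v_2,q,v_5$, the form has eigenvalues $\lambda_2,\lambda_2,\lambda_5,\lambda_5$. Apply Theorem 4.2 with $\omega=\lambda_5/\lambda_2\ge1$. $\square$

**Remark 4.1:** The same lower bounds for $c(E)$ hold if only $C^\infty$ maps $g$ are admitted. Take a smooth compactly supported $\psi_0$ with $|\psi_0|\le\eta$, $-\eta\le\psi_0'\le1$, and $\psi_0'=1$ near $0$. Use $\psi=\psi_0(\cdot+j)$ in Theorem 4.2, with $j$ large. The constants in the proof do not depend on $j$, the map $g$ is smooth, and (4.8) holds for the single radius $\exp(-j)$. No run starting outside this barrier converges to the solution.

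## 5. GENERAL COMPLEMENTARITY PROBLEM

When $K$ is a closed convex cone with dual cone $K^*$ and $g$ is onto, problem (2.1) becomes
$$g(u)\in K,\qquad Tu\in K^*,\qquad\langle Tu,g(u)\rangle=0. \tag{5.1}$$
All the examples of Section 4 are of this type. They concern the Lipschitz constant of $g-I$, which may be smaller than the bound $\sqrt{1-2\delta+\sigma^2}$ used in [11]. We finish by showing that the original condition
$$\beta\sqrt{1-2\delta+\sigma^2}<\alpha \tag{5.2}$$
does not ensure convergence either.

**Theorem 5.1:** *Let $H=\mathbb R^4$, $T=I$, $\alpha=\beta=1$ and $E=\frac12\|\cdot\|^2$. There are a plane $K$ and a $\delta$-strongly monotone, $\sigma$-Lipschitz bijection $g$ satisfying (5.2) with the following properties. The unique solution of (5.1) is $0$. For every $\rho>0$ there is $q>1$ such that every exact run with constant step $\rho$ satisfies $\|u_n\|\ge q^n\|u_0\|$.*

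**Proof:** Let $K=\mathbb Ce_1\subset\mathbb C^2$, and let $a=\frac1{10}+ib$ with $b=\sqrt{99}/10$, so that $|a|=1$. The map $f(x)=x\exp(i\log|x|)$, $f(0)=0$, is multiplicative and $2$-Lipschitz. Put
$$h(x_1,x_2)=\big(ax_1,\ f(x_1)+21x_2\big).$$
This is a Lipschitz bijection. For $\xi=x-y$,
$$\langle h(x)-h(y),\xi\rangle\ge\tfrac1{10}|\xi_1|^2-2|\xi_1||\xi_2|+21|\xi_2|^2\ge\tfrac1{20}\|\xi\|^2 .$$
Hence $h^{-1}$ is strongly monotone and Lipschitz, say with constants $\delta_0,\sigma_0$. The map $(\delta_0/\sigma_0^2)h^{-1}$ has constants with $\delta=\sigma^2=\delta_0^2/\sigma_0^2$, and so satisfies (5.2).

Multiplying $g$ by a positive number leaves the feasible set and (5.1) unchanged, and only rescales $\rho$. It is therefore enough to study $g=h^{-1}$.

The feasible points are $u=(ax,f(x))$, with $\|u\|=\sqrt2|x|$. Only $u=0$ lies in $K^*=K^\perp$, so $0$ is the unique solution. Let $x\ne0$, and write the next point as $w=h(\zeta x,0)$, with $r=|\zeta|$. Up to an additive constant,
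$$|x|^{-2}F_{u,\rho}(w)=r^2-\operatorname{Re}\big[\zeta\big(1+e^{i\log r}-\rho\bar a\big)\big].$$
Minimizing over the argument of $\zeta$ leaves the continuous coercive function
$$G(r)=r^2-rW(\log r),\qquad W(s)=|1+e^{is}-\rho\bar a|,\qquad G(0)=0.$$
Its minimizers form a compact set, so it suffices to prove that they all exceed $1$.

Write $W_0=W(0)$. Then $W_0^2=4-\frac25\rho+\rho^2$, so $W_0>1.9$ and $W_0\ge2-\rho/10$. Moreover,
$$W(s)^2-W_0^2=-2(1-\cos s)(1-\rho/10)+2\rho b\sin s. \tag{5.3}$$
It follows that $W'(0)=\rho b/W_0$ and $(W_0+W'(0))^2\ge W_0^2+2\rho b>4$. Thus $G'(1)=2-W_0-W'(0)<0$.

It remains to show that, for $0<r<1$ and $s=\log r$, the difference
$$G(r)-G(1)=(1-r)(W_0-1-r)+r\big(W_0-W(s)\big) \tag{5.4}$$
is nonnegative. The case $r=0$ then follows by continuity. Note that $|W(s)-W_0|\le\min(2,|s|)$ and $r|s|\le1-r\le|s|$.

(i) If $W_0\ge3$, the first term in (5.4) is at least $1-r$, and the second is at least $-(1-r)$.

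(ii) If $s\le-\pi$, then $r<1/20$. The first term exceeds $0.8$, and the second exceeds $-0.1$.

(iii) If $W_0<3$ and $-\pi<s<0$, then $\rho<5$. By (5.3),
$$W_0-W(s)\ge\frac{W_0^2-W(s)^2}{2W_0}\ge\frac{\rho b|\sin s|}3>0 .$$
For $r\le0.9$, both terms in (5.4) are positive. For $r>0.9$, we have $|\sin s|\ge(1-r)/2$, so the second term exceeds $0.14\rho(1-r)$. The first term is at least $(1-r)(W_0-2)\ge-0.1\rho(1-r)$.

These cases cover all possibilities. $\square$

**Remark 5.1:** The auxiliary inequality (3.2) of [11] asks for a feasible $w$ such that
$$\langle w-u,v-w\rangle+\rho\langle Tu,g(v)-g(w)\rangle\ge0\quad\text{for all feasible }v. \tag{5.5}$$
Every solution of (5.5) is a global minimizer of (2.2) with $E=\frac12\|\cdot\|^2$, but the converse fails. In the example of Theorem 5.1, let $k=\sqrt{1-2\delta+\sigma^2}<1$ and $0<\rho\le1$. Taking $v=0$ in (5.5) gives $\|w\|\le(1-\rho+\rho k)\|u\|$. For feasible $u\ne0$, however, every global minimizer has $\|w\|>\|u\|$, so (5.5) has no solution. This is why the contraction estimate of [11] does not pass to the algorithm. The unique solvability of (2.1) under (5.2) is unaffected, by Lemma 2.2.
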